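# Matching bounds on the cost of small residuals for large, ill-conditioned regularized quadratic subproblems and symmetric eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to within constant factors, how many Hessian-vector products are needed to pass the usual residual test for large, ill-conditioned trust-region and regularization subproblems. Let $\tau$ be the relative tolerance, $\kappa$ the condition number and $n$ the dimension. In exact arithmetic, for small $\tau$, $\kappa\ge1/\tau$ and $n\ge\tau^{-3}$, the optimal worst-case number for deterministic algorithms is of order $\min\{\sqrt{\log(3+\kappa\tau)/\tau},\,1/\tau\}$. For randomized algorithms, $\kappa\tau$ is replaced by $\min(\kappa\tau,n)$. For the same $\tau$ and $n$, the optimal randomized cost of finding one eigenpair of a symmetric matrix with relative residual $\tau$ is of order $\min\{\sqrt{\log(n)/\tau},\,1/\tau\}$.

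## 1 Introduction

In this paper, we ask how many products with a symmetric, possibly indefinite, matrix $H$ are needed to find an approximate critical point of the trust-region subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q(x):=g^Tx+\tfrac12x^THx\;\;\text{subject to}\;\;\|x\|\le\delta, \tag{1.1}$$

or of the regularization subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q(x)+\tfrac1p\sigma\|x\|^p. \tag{1.2}$$

The norm is Euclidean, $\delta,\sigma>0$ and $p>2$. Second-order optimization methods solve such a problem at every iteration [3, 6], and normally stop the inner solver once

$$\|r(x,\mu)\|\le\epsilon,\quad\text{where } r(x,\mu):=g+Hx+\mu x \tag{1.3}$$

and $\mu$ is a multiplier appropriate to $x$. Suppose that $\|H\|\le L$. Let $\rho=\delta$ for (1.1), and let $\rho$ be a bound on the norm of the global minimizers for (1.2). The relative tolerance is $\tau:=\epsilon/(L\rho)$.

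The Lanczos-based methods GLTR [12] and GLRT [3] minimize over the Krylov spaces $\mathcal K_k:=\operatorname{span}\{H^ig\}_{i=0}^{k-1}$. Gould and Simoncini [13] bounded the number of steps they take to satisfy (1.3), and Jia and Wang [14] gave related a priori estimates. These bounds grow at least as the square root of the condition number $\kappa$ of the optimally shifted Hessian, which is unbounded near the so-called hard case.

The known remedy is randomization. Carmon and Duchi [1] reach an objective error $\tau L\rho^2$ with $O(\tau^{-1/2}\log(n/\tau))$ products, and a factor $\tau^{-1/2}\log n$ is unavoidable for the underlying extreme-eigenvalue problem [19]. But, as is pointed out in [13, §2], test (1.3) asks only for a critical point, and so does not require the leftmost eigenvalue.

We find exactly how much this weaker requirement saves. Define

$$\Phi(\tau,z):=\min\left\{\sqrt{\frac{\log(3+z)}{\tau}},\;\frac1\tau\right\}. \tag{1.4}$$

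Our results, all for exact arithmetic, are as follows.

- For every problem and every $\tau\le1$, a Krylov space of dimension $O(\Phi(\tau,\kappa\tau))$ contains a point that satisfies (1.3) and gives a Cauchy-type decrease. A random perturbation of $g$ gives the bound $O(\Phi(\tau,n))$.
- If $\tau$ is small, $\kappa\ge1/\tau$ and $n\ge\tau^{-3}$, no algorithm that accesses $H$ through products can improve on these bounds by more than a constant factor. The optimal costs are of order $\Phi(\tau,\kappa\tau)$ without randomization and $\Phi(\tau,\min(\kappa\tau,n))$ with it.
- For the same $\tau$ and $n$, the optimal randomized cost of finding a unit vector $x$ and a scalar $\lambda$ with $\|Hx-\lambda x\|\le\tau L$ is of order $\Phi(\tau,n)$.

Thus the logarithm moves inside the square root, and cannot be reduced further.

In §2 we collect the properties of Krylov approximations that we need. We derive the upper bounds in §3. In §4 we prove the matching lower bounds and compare our results with earlier ones. We conclude in §5.

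## 2 Residual tests and the Krylov space

We treat the two subproblems together. Let $F$ denote the objective function, and let

$$\Delta(\mu):=\delta\;\text{ for (1.1)},\qquad \Delta(\mu):=(\mu/\sigma)^{1/(p-2)}\;\text{ for (1.2)}.$$

We call $(x,\mu)$ *consistent* if $\mu\ge0$ and $\|x\|\le\Delta(\mu)$, with equality when $\mu>0$. This is feasibility and complementarity for (1.1), and is the relation $\mu=\sigma\|x\|^{p-2}$ for (1.2). Throughout, $C$ denotes a constant that depends at most on $p$, and whose value may change from line to line.

For a consistent pair and any feasible $z$,

$$F(z)-F(x)\ge r(x,\mu)^T(z-x)+\tfrac12(z-x)^T(H+\mu I)(z-x). \tag{2.1}$$

Indeed, the right-hand side equals $q(z)-q(x)+\frac12\mu(\|z\|^2-\|x\|^2)$. The last term is nonpositive for (1.1), and by convexity is at most $\frac1p\sigma(\|z\|^p-\|x\|^p)$ for (1.2).

**Theorem 2.1.** [13, Thms.2.1–2.2]. Every global minimizer $x$ belongs to a consistent pair $(x,\mu)$ for which $r(x,\mu)=0$ and $H+\mu I\succeq0$.

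Suppose from now on that $g\ne0$. The function $\|(H+\mu I)^{-1}g\|$ strictly decreases where $H+\mu I\succ0$, while $\Delta$ is nondecreasing. Hence the multiplier in Theorem 2.1 is at most $\hat\mu\ge0$ whenever

$$H+\hat\mu I\succ0\quad\text{and}\quad\|(H+\hat\mu I)^{-1}g\|\le\Delta(\hat\mu). \tag{2.2}$$

Let $V_k$ be the Lanczos basis for $\mathcal K_k$, let $T_k=V_k^THV_k$, and let $\theta_k$ be the leftmost eigenvalue of this tridiagonal matrix. The $\theta_k$ are nonincreasing. The process terminates at some step $k_*\le n$, and we use the subscript $*$ for quantities at that step.

**Theorem 2.2.** [13, §3.2; 2; 17]. For $k\le k_*$, the minimizer $x_k$ of the subproblem over $\mathcal K_k$ belongs to a consistent pair $(x_k,\mu_k)$ with

$$T_k+\mu_kI\succ0\quad\text{and}\quad x_k=-\|g\|V_k(T_k+\mu_kI)^{-1}e_1. \tag{2.3}$$

Moreover $0\le\mu_1\le\mu_2\le\dots\le\mu_*$ and $r(x_*,\mu_*)=0$.

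We define $\kappa$ to be the spectral condition number of $T_*+\mu_*I$; this is $\kappa_m$ in [13]. If $H+\mu_*I\succeq0$, then $x_*$ is a global minimizer by (2.1). Otherwise $\mu_*$ is smaller than the multiplier in Theorem 2.1. In both cases $\Delta(\mu_k)\le\rho$ for all $k$.

Let $\bar\mu>0$ solve $\bar\mu\Delta(\bar\mu)=\|g\|$. The vector $z=-g/(L+\bar\mu)$ has $\|z\|\le\Delta(\bar\mu)$, and so

$$F(x_k)\le F(z)\le q(z)+\tfrac12\bar\mu\|z\|^2\le-\frac{\|g\|^2}{2(L+\bar\mu)}. \tag{2.4}$$

This is the familiar Cauchy decrease. We call a consistent pair *acceptable* if it satisfies (1.3), $\|x\|\le2\rho$ and

$$F(x)\le-\frac{\|g\|^2}{20(L+\bar\mu)}. \tag{2.5}$$

In particular, $(x_*,\mu_*)$ is acceptable.

After $k$ Lanczos steps, $r(x,\mu)$ and $F(x)$ are available for every $x\in\mathcal K_k$ without further products. The method we analyse continues the Lanczos process until $\mathcal K_k$ provides an acceptable pair, and so needs no estimate of $\kappa$. We shall often use the identity

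$$r(V_ky,\mu)=V_k\big(\|g\|e_1+(T_k+\mu I)y\big)\quad\text{whenever } V_ky\in\mathcal K_{k-1}. \tag{2.6}$$

## 3 Upper bounds

Dividing the objective and $\epsilon$ by $2L$ changes neither $\tau$ nor $\kappa$. We therefore take $L=\frac12$ throughout this section.

### 3.1 Polynomials near the end of the spectrum

Our first two lemmas express the fact that, at a distance $d$ from the end of the spectrum, polynomials of degree $m$ resolve intervals of length about $\sqrt d/m$.

For $u=\sin^2(\phi/2)\in[0,1]$, let $\mathcal T_m(u):=\cos m\phi$ be the shifted Chebyshev polynomial. For $m\ge2$, let

$$S_m(u):=\frac{1-\mathcal T_m(u)}{2m^2u}=\frac{\sin^2(m\phi/2)}{m^2\sin^2(\phi/2)}.$$

This polynomial has degree $m-1$ and all of its roots lie in $(0,1]$. It satisfies $S_m(0)=1$ and $-S_m'(0)=(m^2-1)/3\ge m^2/4$. Consequently

$$0\le S_m(u)\le1\quad\text{and}\quad uS_m(u)\le m^{-2}\quad\text{for } u\in[0,1], \tag{3.1}$$

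while $S_m(-s)$ increases with $s>0$ and

$$S_m(-s)=\frac{\sinh^2(m\operatorname{arsinh}\sqrt s)}{m^2s}\ge1+\tfrac14m^2s. \tag{3.2}$$

**Lemma 3.1.** Let $A$ be symmetric with spectrum in $[0,1]$. Let $m\ge2$, $d\ge m^{-2}$, $a\le\min(d,1)$ and $\eta=10\sqrt d/m$. Then there are polynomials $P$ and $Q$ of degree at most $2m-2$ such that

$$P(u)^2+Q(u)^2\ge(|u-a|+\eta)^{-2}\quad\text{on }[0,1], \tag{3.3}$$

and such that, for any $b$, the longer of the two vectors $y=-P(A)b\pm Q(A)b$ satisfies

$$\|b+(A-aI)y\|\le\eta\|y\|\quad\text{and}\quad\|y\|^2\ge\|P(A)b\|^2+\|Q(A)b\|^2. \tag{3.4}$$

If $a\le-m^{-2}$, we may take $Q=0$ and $\frac15\le(u-a)P(u)\le1$ on $[0,1]$.

*Proof.* The second inequality in (3.4) is the parallelogram law.

Suppose that $a\le-m^{-2}$, and set $R=S_m/S_m(a)$, $P=(1-R)/(u-a)$ and $Q=0$. By (3.1) and (3.2), on $[0,1]$ we have $0\le R\le\frac45$ and

$$\frac RP=\frac{(u-a)S_m(u)}{S_m(a)-S_m(u)}\le\frac{m^{-2}+|a|}{m^2|a|/4}\le\frac8{m^2}\le\eta.$$

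This gives (3.4), as the residual is $R(A)b$. It also gives (3.3), as $1=R+(u-a)P$.

Now suppose that $a>-m^{-2}$. There is a root $\alpha$ of $\mathcal T_m$ with $|\sqrt\alpha-\sqrt{\max(a,0)}|\le1/m$. Writing $h=2\sqrt d/m$, we have $\sqrt\alpha/m\le h$ and $|\alpha-a|\le2h$. Set

$$R(u)=\left(\frac{\mathcal T_m(u)}{(u-\alpha)\mathcal T_m'(\alpha)}\right)^2,\qquad P=\frac{1-R}{u-\alpha},\qquad Q=\frac Rh.$$

Since $|\mathcal T_m'(\alpha)|=m/\sqrt{\alpha(1-\alpha)}$, we have $(u-\alpha)^2R\le h^2$ on $[0,1]$.

We claim that $|u-\alpha|Q\le2h\max(|P|,Q)$ there. This is clear if $|u-\alpha|\le2h$. Otherwise $R\le\frac14$, and $|u-\alpha|Q\le h/|u-\alpha|\le\frac43h|P|$. Therefore

$$\|b+(A-\alpha I)y\|=\|hQ(A)b\pm(A-\alpha I)Q(A)b\|\le3h\|y\|.$$

Replacing $\alpha$ by $a$ gives (3.4), because $5h=\eta$. Finally, (3.3) follows from $1=hQ+(u-\alpha)P$. □

**Lemma 3.2.** Let $A$ be symmetric with spectrum in $[0,1]$, let $m\ge2$ and $d\ge m^{-2}$, and let $v$ be a unit vector with $v^TAv\le d$. Then $\operatorname{span}\{A^iv\}_{i=0}^{m-1}$ contains a unit vector $w$ for which

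$$\lambda:=w^TAw\le C_0d\quad\text{and}\quad\|Aw-\lambda w\|\le C_0\sqrt d/m,$$

where $C_0$ is an absolute constant.

*Proof.* For integers $l$, let $v_l=\mathcal T_{|l|}(A)v$. Let $\chi_l=\cos^2(\pi l/2m)$ if $|l|\le m$, and $\chi_l=0$ otherwise. Consider the real vectors

$$y(\vartheta)=\sum_l\chi_le^{\mathrm il\vartheta}v_l,\qquad\vartheta\in[0,2\pi],$$

which lie in the required span. We estimate three averages over $\vartheta$, denoted by $\langle\cdot\rangle$, using Parseval's identity.

First, $\cos^2l\phi+\cos^22l\phi\ge\frac7{16}$. Summing this over $|l|\le m/4$ shows that $\sum_{|l|\le m/2}\cos^2l\phi\ge m/20$ for every $\phi$. As $\chi_l^2\ge\frac14$ for $|l|\le m/2$,

$$\langle\|y\|^2\rangle=\sum_l\chi_l^2\|v_l\|^2\ge m/80.$$

Second, $v_l^TAv_l\le v^TAv$, and so $\langle y^TAy\rangle\le2md$.

Third, let $s(\vartheta)=(A-\sin^2(\vartheta/2)I)y(\vartheta)$. The recurrence $2(I-2A)v_l=v_{l+1}+v_{l-1}$ shows that the $l$-th Fourier coefficient of $-4s$ is

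$$(2\chi_l-\chi_{l+1}-\chi_{l-1})v_{l+1}+(\chi_l-\chi_{l-1})(v_{l-1}-v_{l+1}).$$

This vanishes for $|l|>m$. The first and second differences of $\chi$ are at most $\pi/2m$ and $\pi^2/2m^2$ in modulus. Also $\|v_{l-1}-v_{l+1}\|\le4\sqrt d$, because $|\cos(l-1)\phi-\cos(l+1)\phi|\le2|\sin\phi|\le4\sqrt u$. Each coefficient therefore has norm at most $12\sqrt d/m$, and $\langle\|s\|^2\rangle\le27d/m$.

Together these give $\langle m^2\|s\|^2+y^TAy\rangle\le2320\,d\,\langle\|y\|^2\rangle$. The same inequality must hold without averaging at some $\vartheta$ with $y(\vartheta)\ne0$. We normalize this vector, and note that its Rayleigh quotient minimizes the residual over all shifts. □

### 3.2 Bounds on the growth of the multipliers

We next show that an early multiplier $\mu_j$ almost convexifies every later Lanczos matrix.

**Lemma 3.3.** There is an absolute constant $C_1\ge1$ such that, for $2\le j\le k\le k_*$,

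$$-\theta_k-\mu_j\le C_1\left(\frac{\log(3+\kappa/j^2)}j\right)^2.$$

*Proof.* We may suppose that $\mu_j<-\theta_k$. Then $\mu_j<\frac12$, and $d:=\mu_*-\mu_j>-\theta_k-\mu_j>0$. In particular $\mu_*>0$, so

$$\|x_j\|\le\Delta(\mu_*)=\|x_*\|. \tag{3.5}$$

By (2.3), $(\mu_*-\frac12)\|x_*\|\le\|g\|\le\|x_j\|$, and hence $\mu_*\le\frac32$.

Let $a$ and $b=\kappa a\le2$ be the extreme eigenvalues of $T_*+\mu_*I$. The eigenvalues of $T_j+\mu_*I$ lie in $(d,b]$. Put $z=j\sqrt{d/b}$ and $a'=\min(a,d/4)$. We shall prove that

$$e^{z/5}<d/a'=\max(4,z^2\kappa/j^2). \tag{3.6}$$

This implies that $z\le C\log(3+\kappa/j^2)$, and the result follows since $d\le2z^2/j^2$.

Suppose that (3.6) fails, so that in particular $z\ge4$. Let $S(t)=S_j((t-d)/b)$ and $G(t)=tS(t)$. For $0<s\le1$ we have $\operatorname{arsinh}\sqrt{3s/4}-\operatorname{arsinh}\sqrt{s/2}\ge\sqrt s/10$. Thus (3.2) gives

$$S(a')\ge S(d/4)\ge\tfrac23e^{z/5}S(d/2),$$

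and therefore $G(a')\ge G(d/2)$.

The polynomial $G$ has only real roots and is positive on $(0,d]$, so it is log-concave there. It follows that $G\ge G(d/2)$ on $[a',d/2]$ and $G\le G(d/2)$ on $[d/2,d]$. On $[d,b]$, (3.1) and (3.2) give

$$G(t)\le d(1+z^{-2})\le\tfrac12d(1+z^2/8)\le G(d/2).$$

Now consider the polynomial $P(t)=(1-S(t)/S(d/2))/(t-d/2)$, which has degree $j-2$. The preceding inequalities show that

$$tP(t)-1=\frac{G(d/2)-G(t)}{S(d/2)\,(t-d/2)}\ge0\quad\text{on }[a',b].$$

Moreover $0<P(t)<1/(t-d)$ on $(d,b]$. As the Lanczos matrices are tridiagonal,

$$\|x_*\|\le\|g\|\,\|P(T_*+\mu_*I)e_1\|=\|g\|\,\|P(T_j+\mu_*I)e_1\|<\|x_j\|.$$

This contradicts (3.5). □

### 3.3 Bounds on the residuals

The following theorem converts the quantity in Lemma 3.3 into a residual.

**Theorem 3.4.** Let $m\ge2$, $j\ge2m$, $k=j+m\le k_*$ and $d\ge\max(m^{-2},-\theta_k-\mu_j)$. Then there is a consistent pair $(x,\mu)$ with $x\in\mathcal K_{k-1}$,

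$$\|r(x,\mu)\|\le C_2\frac{\sqrt d}m\,\Delta(\mu)\quad\text{and}\quad T_k+\mu I\succeq-C_2dI, \tag{3.7}$$

where $C_2$ is an absolute constant.

*Proof.* Let $B\ge1$ be a large absolute constant, and set

$$\eta=10B\sqrt d/m\le10Bd,\qquad\underline\mu=\mu_j+d-B^2d,\qquad\mathcal I=\{\mu>0\mid\mu\ge\underline\mu\}.$$

For $\mu\ge\underline\mu$ we have $T_k+\mu I\succeq-B^2dI$. For each $\mu\in\mathcal I$, apply Lemma 3.1 with $A=T_k-\theta_kI$, $a=-\theta_k-\mu$, $b=\|g\|e_1$, and $B^2d$ in place of $d$. By (2.6), this provides $y(\mu)\in\mathcal K_{k-1}$ with

$$\|r(y(\mu),\mu)\|\le\eta\|y(\mu)\|. \tag{3.8}$$

We are finished unless

$$\|r(x,\mu)\|>4\eta\Delta(\mu)\quad\text{for all }\mu\in\mathcal I\text{ and all }x\in\mathcal K_{k-1}\text{ with }\|x\|=\Delta(\mu), \tag{3.9}$$

so suppose that (3.9) holds.

We first show that

$$\|y(\mu)\|<\Delta(\mu)\quad\text{for all }\mu\in\mathcal I. \tag{3.10}$$

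Let $\psi(\mu)$ be the least value of $\|r(x,\mu)\|/\Delta(\mu)$ over $x\in\mathcal K_{k-1}$ with $\|x\|\le\Delta(\mu)$. This is a continuous function. If $\|y(\mu)\|<\Delta(\mu)$, then $\psi(\mu)\le\eta$.

Otherwise, let $x$ attain the minimum. Some point $(1-s)x+sy(\mu)$, with $0\le s\le1$, has norm $\Delta(\mu)$, and necessarily $s\|y(\mu)\|\le2\Delta(\mu)$. Its residual is at most $(\psi(\mu)+2\eta)\Delta(\mu)$, so (3.9) implies that $\psi(\mu)>2\eta$.

Thus $\psi$ takes no values in $(\eta,2\eta]$. By (3.8), $y(\mu)\to0$ as $\mu\to\infty$. The first alternative therefore holds for large $\mu$, and by continuity it holds throughout the interval $\mathcal I$. This proves (3.10).

Suppose that $\underline\mu\le0$, and let $\mu\downarrow0$. For (1.2), (3.8) and (3.10) imply that $g=0$, which we have excluded. For (1.1), a limit point of $y(\mu)$, together with the multiplier zero, satisfies (3.7).

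It remains to rule out $\underline\mu>0$. For large $B$, we then have $\mu_j-\eta\in\mathcal I$. There are two cases.

(i) Suppose that $\theta_j+\mu_j\ge\eta$, and take $\mu=\mu_j-\eta$. The polynomials of Lemma 3.1 have degree less than $j$, so the norms on the right of the second inequality in (3.4) may be evaluated with $T_j$ in place of $T_k$. At an eigenvalue $t$ of $T_j$ we have $|t+\mu|+\eta=t+\mu_j$. Hence (3.3) gives

$$\|y(\mu)\|\ge\|g\|\,\|(T_j+\mu_jI)^{-1}e_1\|=\Delta(\mu_j)\ge\Delta(\mu),$$

contrary to (3.10).

(ii) Suppose that $\theta_j+\mu_j<\eta$. Then $\theta_j-\theta_k\le d+\eta\le11Bd$. Apply Lemma 3.2 to $T_k-\theta_kI$ and the leftmost eigenvector of $T_j$, padded with zeros. For large $B$, we obtain a unit vector $w\in\mathcal K_{k-1}$ and a scalar $\lambda$ with

$$\|Hw-\lambda w\|\le C_0\sqrt{11Bd}/m\le\eta$$

and

$$-\lambda\ge-\theta_j-11BC_0d\ge\mu_j-\eta-11BC_0d\ge\underline\mu.$$

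Take $\mu=-\lambda$. By (3.10), $y(\mu)+sw$ has norm $\Delta(\mu)$ for some $0\le s\le2\Delta(\mu)$. Its residual is at most $3\eta\Delta(\mu)$, contrary to (3.9). □

We may now prove our main upper bound. The remaining work is to choose $j$ and $m$ so that the objective also decreases.

**Theorem 3.5.** Suppose that $g\ne0$ and $0<\tau\le1$. Then $\mathcal K_k$ provides an acceptable pair for some $k\le C\,\Phi(\tau,\kappa\tau)$. More generally, it does so for some $k\le C\sqrt{\ell/\tau}$ if $\ell\ge1$ and

$$-\theta_k-\mu_j\le C_1\tau\ell\quad\text{whenever}\quad2\sqrt{\ell/\tau}\le j\le k\le k_*. \tag{3.11}$$

*Proof.* Condition (3.11) holds for $\ell=1/\tau$ because $-\theta_k\le\frac12$, and for $\ell=\log(3+\kappa\tau)$ by Lemma 3.3. So it suffices to prove the second assertion.

Let $c>0$ be a small constant, depending only on $p$, and define

$$d_i=c^2(1+c)^i\tau\quad\text{and}\quad m_i=\lceil\sqrt{d_i}/d_0\rceil.$$

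Then $m_i\ge2$, $\sqrt{d_i}/m_i\le d_0$ and $m_i^{-2}\le d_0$. Let $i_*$ be the first index with $d_{i_*}\ge C_1\tau\ell$, and set

$$j_0=\max\big(2m_{i_*},\lceil2\sqrt{\ell/\tau}\,\rceil\big),\qquad j_{i+1}=j_i+m_i.$$

Summing a geometric series gives $j_{i_*+1}\le C\sqrt{\ell/\tau}$. Since $(x_*,\mu_*)$ is acceptable, we may assume that $j_{i_*+1}\le k_*$.

(i) Suppose that $\mu_{j_0}<c\tau$, and put $k=j_0$. Apply the last part of Lemma 3.1 with $A=T_k+\mu_kI$, $m=m_0$ and $-a=d=m_0^{-2}$, and let $x=-\|g\|V_kP(A)e_1$.

Since $0<P(u)\le1/u$, we have $\|x\|\le\|x_k\|\le\rho$. Thus $x$ has a consistent multiplier $\mu\in[0,\mu_k]$. Write $\tilde\mu=\mu_k+m_0^{-2}\le2c\tau$. For small $c$,

$$\|r(x,\mu)\|\le(10m_0^{-2}+\tilde\mu)\|x\|\le12c\tau\rho\le\epsilon.$$

The eigenvalues of $A-aI=T_k+\tilde\mu I$ lie in $(0,1]$, so

$$F(x)\le q(x)+\tfrac12\tilde\mu\|x\|^2\le-\tfrac12\|g\|^2e_1^TP(A)e_1\le-\tfrac1{10}\|g\|^2.$$

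This implies (2.5).

(ii) Suppose that $\mu_{j_0}\ge c\tau=d_0/c$. Let $i$ be the first index for which $-\theta_{j_{i+1}}-\mu_{j_i}\le d_i$. By (3.11), $i\le i_*$. For each $l<i$, (2.3) gives

$$\mu_{j_{l+1}}>-\theta_{j_{l+1}}>\mu_{j_l}+d_l,$$

and so $\mu_{j_i}\ge d_i/c$ by induction.

Let $(x,\mu)$ be given by Theorem 3.4 with $j=j_i$, $m=m_i$, $d=d_i$ and $k=j_{i+1}$. Then

$$\|r(x,\mu)\|\le C_2d_0\Delta(\mu),\qquad T_k+\mu I\succeq-C_2d_iI,\qquad d_0\le d_i\le c\mu_k. \tag{3.12}$$

We claim that $\Delta(\mu)\le2\Delta(\mu_k)=2\|x_k\|$. This is trivial for (1.1). For (1.2), it holds for small $c$ if $\mu\le\mu_k+2C_2d_0$. For larger $\mu$, we have $T_k+\mu I\succeq2C_2d_0I$, and (2.3) and (2.6) give $\|x\|\le\|x_k\|+\frac12\|x\|$. This proves the claim.

Hence $\|x\|\le2\rho$, and $\|r(x,\mu)\|\le2C_2c^2\tau\rho\le\epsilon$ for small $c$. Taking $z=x_k$ in (2.1), and using (3.12) and $\|x-x_k\|\le3\|x_k\|$, we find that

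$$F(x)-F(x_k)\le11C_2c\,\mu_k\|x_k\|^2.$$

On the other hand, (2.3) implies that $F(x_k)\le-(\frac12-\frac1p)\mu_k\|x_k\|^2$, where $1/p$ is read as zero for (1.1). For small $c$ we obtain $F(x)\le\frac12F(x_k)$, and (2.5) follows from (2.4). □

### 3.4 Bounds in terms of the dimension

To replace $\kappa$ by $n$, we perturb $g$ at random, as in [1]. We may suppose that $\|g\|>\epsilon$, since otherwise $(0,0)$ satisfies (1.3).

**Corollary 3.6.** Suppose that $0<\tau\le1$, $\|g\|>\epsilon$ and $0<\xi<1$. There is a randomized method that uses at most $C\,\Phi(\tau,n/\xi)$ products and, with probability at least $1-\xi$, finds a consistent pair satisfying (1.3) and $F(x)<0$.

*Proof.* Three cases need no perturbation.

- If $n\le3\tau^{-1/2}$, we run the Lanczos process to termination.
- If $\bar\mu>1$, then every $\mu_j$ exceeds $\frac12$, since otherwise (2.3) would give $\|g\|\le\Delta(1)<\bar\mu\Delta(\bar\mu)$. So (3.11) holds with $\ell=1$.
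- For (1.2) with $\sigma\rho^{p-2}\le\tau$, we have $-\theta_k<\mu_k\le\tau$, and again (3.11) holds with $\ell=1$.

In all other cases, let $\tilde g=g+\nu v$, where $v$ is uniform on the unit sphere and $\nu=c\tau^2\rho$ for a small constant $c$. Then $\nu\le\epsilon/2$ and $\frac12\|g\|\le\|\tilde g\|\le2\Delta(1)$. For the perturbed problem, $\bar\mu$ is therefore at most $2$, and by (2.2) the optimal multiplier is at most $\frac52$.

The perturbed minimizers have norm at most $2\rho$. To see this for (1.2), take $\hat\mu=\sigma(2\rho)^{p-2}$. By Theorem 2.1, $H+\hat\mu I\succeq(2^{p-2}-1)\tau I$ and $\|(H+\hat\mu I)^{-1}g\|\le\rho$. So (2.2) holds for $\tilde g$ when $c$ is small.

Let $u_1$ be a unit eigenvector for the leftmost eigenvalue $\lambda_1$ of $H$. The density of $u_1^Tv$ is at most $\frac12\sqrt n$, so $|u_1^T\tilde g|\ge\xi\nu/\sqrt n$ with probability at least $1-\xi$. In that event, the perturbed problem has $\lambda_1+\mu_*\ge|u_1^T\tilde g|/2\rho$. Its condition number is thus at most $6\sqrt n/(c\xi\tau^2)\le Cn^5/\xi$.

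Apply Theorem 3.5 to the perturbed problem with tolerance $\epsilon/2$. This takes at most $C\Phi(\tau,n/\xi)$ products, and gives $\|x\|\le4\rho$. For the original problem, the residual is at most $\epsilon/2+\nu\le\epsilon$, and $F(x)\le-\|g\|^2/200+4\nu\rho<0$ for small $c$. □

The eigenproblem needs only Lemma 3.2.

**Corollary 3.7.** Let $v$ be uniform on the unit sphere, $j\ge2$, $0<\xi<1$ and $\ell=\log(3+n/\xi)$. With probability at least $1-\xi$, $\operatorname{span}\{H^iv\}_{i=0}^{2j-1}$ contains a unit vector $x$ whose Rayleigh quotient $\lambda$ satisfies

$$\|Hx-\lambda x\|\le CL\min\left(\frac\ell{j^2},\frac1j\right)\quad\text{and}\quad\lambda-\lambda_1\le CL\frac{\ell^2}{j^2}.$$

*Proof.* For a positive definite matrix and a uniform starting vector, the relative error in the largest Ritz value after $j$ Lanczos steps exceeds $s$ with probability at most $1.648\sqrt n\,e^{-(2j-1)\sqrt s}$ [16, Thm.4.2]. We apply this to $I-H$. With probability at least $1-\xi$, the leftmost Ritz value of $H$ is at most $\lambda_1+d$, where $d=\min(1,C\ell^2/j^2)\ge j^{-2}$. Now use Lemma 3.2 with $A=H-\lambda_1I$, $m=j$ and the corresponding Ritz vector. □

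## 4 Lower bounds

### 4.1 A tridiagonal example

Let $N$ be an integer, let $1\le\ell\le N/4$, and put $d=(\ell/N)^2\le\frac1{16}$. Define

$$\gamma_j=\tfrac12\sqrt{1-d+dj/N}\quad(0\le j\le N)\qquad\text{and}\qquad\beta=\gamma_0/\sqrt N.$$

Let $J$ be the symmetric tridiagonal matrix of order $N$ with zero diagonal and off-diagonal entries $\gamma_1,\dots,\gamma_{N-1}$. Then $\|J\|\le1$. Let $\omega_1,\dots,\omega_N$ be the squares of the first components of its unit eigenvectors, in order of increasing eigenvalue.

The off-diagonals grow slowly enough that no $\omega_a$ is very small. They also grow fast enough that no vector with a zero last component has a very small residual. We prove these facts in turn.

**Lemma 4.1.** For every $a$, we have $\omega_a\ge e^{-6\ell}/(4N^3)$.

*Proof.* Let $\lambda$ be an eigenvalue of $J$. The eigenvector with first component one has entries $u_j/\prod_{i=1}^j2\gamma_i$ for $0\le j<N$, where $u_0=1$, $u_1=2\lambda$ and

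$$u_{j+1}=2\lambda u_j-u_{j-1}+(1-4\gamma_j^2)u_{j-1}.$$

Without the last term, the solution is the Chebyshev polynomial of the second kind, which is at most $j+1$ in modulus. Since $0\le1-4\gamma_j^2\le d$, variation of constants gives

$$|u_j|\le N+d\sum_{l=1}^{j-1}l\,|u_{j-l-1}|.$$

As $\sum_{l\ge1}le^{-2l\sqrt d}\le1/4d$, induction shows that $|u_j|\le2Ne^{2j\sqrt d}\le2Ne^{2\ell}$. Moreover $\prod_{i=1}^j2\gamma_i\ge(1-d)^{N/2}\ge e^{-\ell}$. The squared norm of the eigenvector is therefore at most $4N^3e^{6\ell}$. □

**Lemma 4.2.** Let $\lambda\in\mathbb R$ and $t\in\{0,1\}$, and let $y^{(1)},\dots,y^{(N)}\in\mathbb R^N$ have zero last components. Define

$$Y^2=\sum_l\|y^{(l)}\|^2,\qquad R^2=\|t\beta e_1+(J-\lambda I)y^{(1)}\|^2+\sum_{l>1}\|(J-\lambda I)y^{(l)}\|^2.$$

If $\lambda^2\le1+d$, then

$$80N^2R^2\ge dY^2+2t(1-d-\lambda^2). \tag{4.1}$$

If $\lambda^2>1+d$, then

$$\beta\|(J-\lambda I)^{-1}e_1\|\le1\quad\text{and}\quad R\ge\tfrac13d(Y-t). \tag{4.2}$$

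*Proof.* Suppose that $\lambda^2\le1+d$. Consider a single vector $y$ with $y_N=0$, set $y_{N+1}=0$, and let $y_0$ be any scalar. Let $r=\gamma_0y_0e_1+(J-\lambda I)y$, and define

$$w_j=\gamma_jy_{j+1}-\gamma_{j-1}y_{j-1}\quad(1\le j\le N),$$

$$E_j=\gamma_j^2(y_j^2+y_{j+1}^2)-\lambda\gamma_jy_jy_{j+1}\quad(0\le j\le N).$$

Direct expansion gives

$$E_j-E_{j-1}=r_jw_j+\frac d{4N}y_j^2, \tag{4.3}$$

$$(2\gamma_jy_{j+1}-\lambda y_j)^2=4E_j+(\lambda^2-4\gamma_j^2)y_j^2. \tag{4.4}$$

Since $E_N=0$, summing (4.3) shows that

$$E_j\le\|r\|\|w\|\;\text{ for all } j,\qquad E_0+\frac d{4N}\|y\|^2\le\|r\|\|w\|. \tag{4.5}$$

For $j\ge1$, the left-hand side of (4.4) is $(w_j+r_j)^2$, and $\lambda^2-4\gamma_j^2\le2d$. Thus $\|w+r\|^2\le4N\|r\|\|w\|+2d\|y\|^2$, from which

$$\|w\|\le6N\|r\|+\sqrt{2d}\,\|y\|.$$

We substitute this in (4.5), and use $\sqrt{2d}\|y\|\|r\|\le\frac d{8N}\|y\|^2+4N\|r\|^2$. Since $4E_0\ge(1-d-\lambda^2)y_0^2$ by (4.4), we obtain

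$$d\|y\|^2+2N(1-d-\lambda^2)y_0^2\le80N^2\|r\|^2.$$

Taking $y_0=t/\sqrt N$ for $y^{(1)}$ and $y_0=0$ for the other vectors, and summing, gives (4.1).

Now suppose that $\lambda^2>1+d$. A diagonal matrix of alternating signs transforms $J$ into $-J$, so we may take $\lambda>0$ in proving the first part of (4.2). Let $s=\lambda-\sqrt{\lambda^2-1}$ and $v_j=2s^j$. As $\gamma_j\le\frac12$, we have $(\lambda I-J)v\ge e_1$ entrywise. The matrix $(\lambda I-J)^{-1}$ has nonnegative entries, so

$$\|(\lambda I-J)^{-1}e_1\|^2\le\|v\|^2\le\frac{4s^2}{1-s^2}\le\frac2{\sqrt d}\le2N.$$

This proves the first part of (4.2). The second follows from it, because $\|(J-\lambda I)^{-1}\|\le1/(|\lambda|-1)\le3/d$. □

### 4.2 Bounds for arbitrary algorithms

An algorithm is now given all of the problem data except $H$. It may request products $Hv$ for adaptively chosen $v$, and may perform arbitrary measurable operations on the answers. Its cost is the largest number of products it uses. A randomized algorithm must succeed with probability at least $\frac23$ on each instance.

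Let $\zeta=\sqrt{1-2d}$. Let $\Lambda$ be a diagonal matrix of order $n$ in which the $a$-th eigenvalue of $J+\zeta I$ occurs $n_a$ times, and let $\Pi_a$ be the associated spectral projector. We say that $Z=(z_1,\dots,z_N)\in\mathbb R^{n\times N}$ is *faithful* if

$$\tfrac12\sqrt{\omega_a}\,\|s\|\le\|\Pi_aZs\|\le2\sqrt{\omega_a}\,\|s\|\quad\text{for all } a\text{ and all } s\in\mathbb R^N.$$

In this case, summing over the eigenspaces shows that, for any functions $P_l$,

$$\tfrac14\sum_l\|P_l(J+\zeta I)e_1\|^2\le\Big\|\sum_lP_l(\Lambda)z_l\Big\|^2\le4\sum_l\|P_l(J+\zeta I)e_1\|^2. \tag{4.6}$$

We shall use two choices of $Z$.

- *Fixed choice.* If $n\ge N^2$, take every $n_a\ge N$, and let $\Pi_aZ/\sqrt{\omega_a}$ have orthonormal columns. Then $Z$ is faithful.
- *Gaussian choice.* If $n\omega_a\ge100N$ for all $a$, take $|n_a-n\omega_a|\le1$, and let $Z$ have independent normal entries of mean zero and variance $1/n$.

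The singular values of a standard Gaussian $n_a\times N$ matrix all lie within $\sqrt N+s$ of $\sqrt{n_a}$, except with probability at most $2e^{-s^2/2}$ [7, Thm.II.13]. Taking $s=2\sqrt N$ shows that the Gaussian choice is faithful with probability at least $1-2Ne^{-2N}>0.99$.

The next lemma is a version of the resisting-oracle argument [5, 18] and of the block-Krylov reduction of Chewi et al. [4]. We include a proof for completeness.

**Lemma 4.3.** Consider an algorithm that uses at most $N-2$ products, and either choice of $Z$. We may construct an orthogonal matrix $U$ so that, on the data $H=U^T\Lambda U$ and $g=\beta U^Tz_1$, the output $x$ almost surely satisfies

$$Ux=\sum_{l=1}^NP_l(\Lambda)z_l\quad\text{for polynomials } P_l\text{ of degree at most } N-2. \tag{4.7}$$

For the Gaussian choice, $(H,g)$ is independent of the algorithm's random seed.

*Proof.* We define $U$ as an isometry on a growing subspace $\mathcal V$ while the algorithm runs. Initially, we draw $g$ uniformly from the sphere of radius $\beta\|z_1\|$, and set $\mathcal V=\operatorname{span}\{g\}$ and $Ug=\beta z_1$. The $i$-th query $v$ is handled in two stages.

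1. If $v\notin\mathcal V$, we map the normalized component of $v$ orthogonal to $\mathcal V$ to the normalized component of $z_{i+1}$ orthogonal to $U\mathcal V$, and enlarge $\mathcal V$.
2. If $\Lambda Uv\notin U\mathcal V$, we draw a uniform unit vector orthogonal to $\mathcal V$, map it to the normalized component of $\Lambda Uv$ orthogonal to $U\mathcal V$, and enlarge $\mathcal V$.

The answer $U^T\Lambda Uv$ is now determined. By induction, after $i$ products,

$$U\mathcal V\subseteq\operatorname{span}\{\Lambda^jz_l\mid 0\le j\le i,\;1\le l\le i+1\}.$$

The component of $z_{i+1}$ used in stage 1 is nonzero, by (4.6) for the fixed choice and almost surely for the Gaussian one. We apply stage 1 once more to the output, which gives (4.7), and complete $U$ uniformly at random.

For the Gaussian choice, each new image or preimage is, given the past, uniform on the unit sphere of the relevant orthogonal complement. This is the conditional law for a uniformly distributed orthogonal matrix whose restriction to $\mathcal V$ is known. So $U$ is uniformly distributed whatever the values of $z_1$ and the seed. □

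We now reach our main result.

**Theorem 4.4.** There is a constant $\tau_0>0$, depending at most on $p$, with the following property. Suppose that

$$\tau\le\tau_0,\qquad1/\tau\le\bar\kappa\le\infty\qquad\text{and}\qquad n\ge\tau^{-3}.$$

Consider either subproblem, over all instances of dimension $n$ with $\|H\|\le L$, length bound $\rho$ and $\kappa\le\bar\kappa$. To within factors that depend at most on $p$, the least worst-case number of products needed to find a consistent pair satisfying (1.3) with $\epsilon=\tau L\rho$ is

(i) $\Phi(\tau,\bar\kappa\tau)$ for deterministic algorithms, and

(ii) $\Phi(\tau,\min(\bar\kappa\tau,n))$ for randomized algorithms.

The same is true if we also require that $F(x)<0$ whenever $\|g\|>\epsilon$.

*Proof.* The upper bounds, including the decrease in $F$, are Theorem 3.5 and Corollary 3.6.

For the lower bounds, scaling allows us to choose $L$ and $\rho$. We use the data of Lemma 4.3, with the fixed choice of $Z$ for (i) and the Gaussian choice for (ii). Thus $L=2$. We select $\delta$ or $\sigma$ so that $\Delta(d/5)=8$, and set $\rho=\Delta(2d)$. This is $8$ for (1.1) and $8\cdot10^{1/(p-2)}$ for (1.2). Suppose that $Z$ is faithful.

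We first bound the solution and the condition number. Since $(\zeta+2d)^2>1+d$, (4.2) and (4.6) give $H+2dI\succ0$ and $\|(H+2dI)^{-1}g\|\le2$. By (2.2), the optimal multiplier is at most $2d$, and so $\rho$ is a valid length bound. Projecting $r(x_*,\mu_*)=0$ onto the leftmost eigenspace shows that $\lambda_1+\mu_*\ge\beta\sqrt{\omega_1}/2\rho$. The largest eigenvalue of $H+\mu_*I$ is at most $3$, and $\beta\ge1/(3\sqrt N)$. Hence Lemma 4.1 gives

$$\kappa\le36\rho N^2e^{3\ell}. \tag{4.8}$$

Next, let $(x,\mu)$ be a consistent pair returned after at most $N-2$ products. In the notation of (4.7), the vectors $y^{(l)}=P_l(J+\zeta I)e_1$ have zero last components. Apply Lemma 4.2 with $t=1$ and $\lambda=-\zeta-\mu$. By (4.6), $Y\ge\frac12\|x\|$ and $\|r(x,\mu)\|\ge\frac12R$. There are three cases.

- If $\mu\le d/5$, then $1-d-\lambda^2\ge d/2$, and (4.1) gives $80N^2R^2\ge d$.
- If $\mu>d/5$ and $\lambda^2\le1+d$, then $\|x\|\ge8$ and $Y\ge4$, and (4.1) gives $80N^2R^2\ge12d$.
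- If $\mu>d/5$ and $\lambda^2>1+d$, then again $Y\ge4$, and (4.2) gives $R\ge d\ge\sqrt d/N$.

In every case,

$$\|r(x,\mu)\|\ge\frac{\sqrt d}{18N}=\frac\ell{18N^2}. \tag{4.9}$$

It remains to choose $\ell$ and $N$. Let $z=\bar\kappa\tau$ for (i) and $z=\min(\bar\kappa\tau,n)$ for (ii), so that $z\ge1$. For a small constant $c$, set $\tau_0=c^2/64$ and

$$\ell=\min\left(1+\frac{\log z}{24},\;\frac{c^2}{64\tau}\right),\qquad N=\left\lfloor c\sqrt{\ell/\tau}\right\rfloor. \tag{4.10}$$

Then $\ell\ge1$ and $N\ge4\ell$, and $N-2$ is at least a constant multiple of $\Phi(\tau,z)$. If $c$ is small enough, the following also hold.

- The bound (4.9) is at least $\tau/18c^2$, which exceeds $\epsilon=2\rho\tau$.
- The bound (4.8) is at most $36\rho c^2e^{4\ell}/\tau\le z/\tau\le\bar\kappa$.
- We have $N^2\le\tau^{-2}\le n$, so the fixed choice is available.
- For (ii), $100N/\omega_a\le400c^4e^{8\ell}/\tau^2\le400c^4e^8n^{1/3}n^{2/3}\le n$, so the Gaussian choice is available.

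Thus a deterministic algorithm with at most $N-2$ products fails on an admissible instance. For a randomized algorithm, with probability at least $0.99$ the instance is admissible and the algorithm fails. Since the instance is independent of the seed, there is a fixed admissible instance on which the failure probability is at least $0.99$. □

**Theorem 4.5.** There is an absolute constant $\tau_0>0$ such that the following holds for $\tau\le\tau_0$ and $n\ge\tau^{-3}$. Over symmetric matrices of order $n$ with $\|H\|\le L$, the least worst-case number of products with which a randomized algorithm can find a unit vector $x$ and a scalar $\lambda$ satisfying $\|Hx-\lambda x\|\le\tau L$ is $\Phi(\tau,n)$, to within absolute constant factors.

*Proof.* For the upper bound, use Corollary 3.7 with $\xi=\frac13$, and return the pair of least residual from the Krylov space.

For the lower bound, use the Gaussian choice and (4.10) with $z=n$. Lemma 4.2 with $t=0$ gives $R\ge\sqrt d\,Y/9N$ for every real shift. When $Z$ is faithful, (4.6) and (4.7) therefore imply that

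$$\|Hx-\lambda x\|\ge\frac\ell{36N^2}\ge\frac\tau{36c^2}>2\tau$$

for the unit vector returned and for every $\lambda$. We conclude as before. □

### 4.3 Comments

Theorem 3.5 concerns the Krylov space, and is false for the minimizers $x_k$ themselves. The classical example $H=\operatorname{tridiag}(-1,2,-1)$, $g=-e_1$ and $\delta=\sqrt n$ shows this. Here $x_k$ has entries $1-i/(k+1)$ for $i\le k$, it lies inside the trust region, and its residual is $1/(k+1)$ for $k<n$. With $L=4$ and $\epsilon=1/2n$, GLTR therefore takes $n=\frac14\tau^{-2/3}$ steps. Since $\kappa=O(n^2)$, an acceptable pair is available after $O(\sqrt{\log(1/\tau)/\tau})$ steps.

For the eigenproblem, Kuczyński [15] introduced the method that minimizes the residual over the Krylov space, and showed that its worst-case cost for an arbitrary starting vector is of order $\min(n,1/\tau)$. Chou [5] showed that other deterministic choices of products are essentially no better. The term $1/\tau$ in (1.4) is the counterpart of their result.

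Theorem 4.5 shows that, from a random start, Kuczyński's method is optimal up to a constant factor among all randomized algorithms when $n\ge\tau^{-3}$. It also shows that randomization ceases to help precisely when $\log n$ reaches order $1/\tau$. The eigenvalue estimate in Corollary 3.7 has the same order as that in [16]; the new feature is that the residual carries only one power of the logarithm.

Backward-error bounds that do not involve a condition number have recently been obtained for positive semidefinite and symmetric linear systems [9, 10]. Lemma 3.1 is of this kind, and additionally records the distance of the shift from the end of the spectrum. Lower bounds for randomized linear solvers are given in [8, 9]. The additional difficulty in §4 is that the algorithm chooses the shift, so all shifts must be excluded at once. The quantity $E_j$ that achieves this is a Turán-type expression familiar from the theory of orthogonal polynomials [11].

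## 5 Conclusions

We have found the order of the optimal number of products for the residual test (1.3) when $\tau$ is small, $\kappa\ge1/\tau$ and $n\ge\tau^{-3}$. In this range the cost depends on the condition number only through the square root of its logarithm. Randomization limits this dependence by the square root of the logarithm of the dimension, and the same law governs the computation of one symmetric eigenpair.

Our upper bounds hold for every $\kappa$ and $n$, but we do not claim that they are sharp outside the stated range. In particular, the linear rates in [13, 14] are better for well-conditioned problems. We have counted only products with $H$, have assumed exact arithmetic, and have made no attempt to reduce the constants. An economical and stable way to extract the pair of Theorem 3.4 from the Lanczos matrix remains to be developed.
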